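\documentclass[aps,pre,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\aper}{\alpha_{\rm PER}}
\newcommand{\ach}{\alpha_{\rm ch}}
\newcommand{\ent}{\operatorname{ent}}

\begin{document}

\title{How hard is the core of a random Boolean network?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how hard it is to compute fixed points of a random Boolean network of $N$ variables once its external variables are prescribed. The rules have $K$ inputs and follow any law invariant under negation of inputs. We prove that there are two sharp thresholds. Below the density at which propagation of external regulation leaves an extensive core, all fixed points are determined in linear time. Above it, excluding a value of a core gene requires resolution proofs of exponential size. If some rules are not affine, it also requires $2^{N^{1-o(1)}}$ steps of backtracking with Gaussian elimination. These bounds hold with high probability, for all but finitely many densities and all but $\ln\ln N$ core genes, unless a loop of copy and negation rules is contradictory by itself. The second threshold is the edge of chaos. Below it, a bounded number of updates finds an approximate fixed point. Above it, any algorithm that finds a sufficiently accurate one must react extensively to the replacement of a single gene. For $K\le 3$ no phase lies between the two thresholds. For $K=4$ we exhibit one, in which the values of the genes are easy to find and hard to certify.
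\end{abstract}

\maketitle

\section{Introduction}

A Boolean model of gene regulation is often used to make statements about steady states. One prescribes the nutrients or signals that a cell receives, and asks which genes must then be on and which must be off. In a model with a few dozen genes, all stationary patterns can be listed \cite{Albert}. For general networks, even deciding whether one exists is NP-complete \cite{Akutsu}. Neither fact tells us what to expect from a typical large network. The standard test case for this purpose is the random ensemble of Kauffman \cite{Kauffman}, with its transition between ordered and chaotic dynamics \cite{DerridaPomeau}.

Correale, Leone, Pagnani, Weigt and Zecchina \cite{CLPWZ,letter} studied the fixed points of such networks as the solutions of a constraint satisfaction problem. Their first tool is {\it propagation of external regulation} (PER), a relative of Flyvbjerg's stable core \cite{Flyvbjerg}: known values are substituted into the rules for as long as new genes become determined. Above a critical density this process stalls and leaves an extensive core. Combined with a leaf-removal procedure, it defines what they call the computational core. They also clamp single genes in order to detect values that occur in no fixed point. The dependence of the PER core on the external condition was examined in \cite{Mahmoudi}.

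The PER core is defined by the failure of one very simple algorithm. {\it Does a better algorithm get any further?} One could probe values, learn clauses, or solve all XOR rules at once by Gaussian elimination. There are reasons to hope so. Each equation can be solved for its own output, and M\"oller and Drossel \cite{MoellerDrossel} observed that propagation can stall even when the dynamics freezes. Recently Marcus, Turner, Bunin and Derrida \cite{Marcus} suggested that some frozen phases escape pruning, and remarked that in the chaotic phase exhaustive search seems to be the only way of finding the fixed points. We know of no lower bound for these problems, and of no attempt to locate the onset of hardness.

We answer the question for a prescribed external condition and for every law of the rules that is invariant under negation of inputs. The answer depends on the task. For {\it deducing} the value of a gene, PER is essentially optimal among resolution proofs of subexponential size. For non-affine laws, backtracking with Gaussian elimination also needs nearly exponential time to go further. The exceptions are finitely many densities, a few genes, and networks with a trivially contradictory loop (Theorem~\ref{thm:deduction}). For {\it finding} an approximate fixed point by an algorithm that is stable under small changes of the network, the threshold is instead the edge of chaos (Theorem~\ref{thm:search}).

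The resolution bound follows the method of Refs.~\cite{CS,BW}. Sharp thresholds in resolution complexity, and the role of forcing paths in them, are known for models with independently placed constraints \cite{ABM,MS,ChanMolloy}. The point here is that PER stops exactly where the forcing paths of the remaining system are subcritical, whatever the rules are. Reasoning with parities \cite{IS} needs a new argument. Tree-like lower bounds are known for random clauses \cite{PT}, and dag-like ones have recently been obtained for other formulas \cite{Braun,Pang}. In our systems, however, any fraction smaller than one of the equations may be sparse parities, which the solver combines globally at no cost. Finally, the result on search is an overlap-gap argument \cite{GS,HS}. It rests on a count of pairs of configurations, whose version for exact fixed points appears in \cite{Marcus}.

Section~\ref{sec:model} defines the ensemble and the two thresholds, and Sec.~\ref{sec:core} describes the core. Deduction is treated in Sec.~\ref{sec:deduction} and search in Sec.~\ref{sec:search}. Section~\ref{sec:examples} works out the cases $K=2,3$ and an example with $K=4$, and Sec.~\ref{sec:conclusion} lists open problems. Three technical lemmas are proved in the appendices.

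\section{The model}
\label{sec:model}

There are $N$ Boolean variables. Of these, $M=\alpha N$ are regulated, with $0<\alpha\le1$, and we call them {\it genes}. Gene $a$ has $K$ input {\it slots}, which point to independent uniformly chosen variables $a_1,\dots,a_K$, and an independently drawn rule $F_a$. The other $N-M$ variables are external. Their values are prescribed, independently of the network. A fixed point is a configuration with these external values such that
\begin{equation}
x_a=F_a(x_{a_1},\dots,x_{a_K})\qquad\text{for every gene }a .
\label{eq:fp}
\end{equation}
Our only assumption is that {\it the law of $F_a$ is invariant under negation of any input}. This covers mixtures of the function classes of \cite{CLPWZ} that are flat within each class, as well as Kauffman's biased truth tables. The law is {\it affine} if all its rules are affine functions over $\mathbb F_2$. We keep $K$, $\alpha$ and the law fixed, and constants may depend on them. The abbreviation w.h.p.\ means with probability tending to one as $N\to\infty$.

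Two polynomials describe the law:
\begin{itemize}
\item Leave each slot unknown with probability $p$ and give values to the others. Then $u(p)$ is the probability that the rule is not constant in the unknown slots.
\item Flip each input with probability $d$. Then $\phi(d)$ is the probability that the output changes.
\end{itemize}
By the invariance, neither depends on the input values chosen. Their common slope $\lambda=u'(0)=\phi'(0)$ is the mean sensitivity. Flipping the inputs one at a time shows that $\phi(d)\le\lambda d$. The two thresholds are
\begin{equation}
\aper=\inf_{0<p\le1}\frac{p}{u(p)}\ \le\ \ach=\frac1\lambda .
\end{equation}

For $\alpha>\aper$, let $p_*$ be the largest root of $\alpha u(p)=p$ in $(0,1]$, and put
\begin{equation}
\kappa=\alpha u'(p_*).
\end{equation}
We call $\alpha$ {\it regular} if $\kappa<1$. All but finitely many $\alpha\in(\aper,1]$ are regular. Indeed, for $\alpha<1$ we have $p_*<1$ and hence $\kappa\le1$. Equality requires $p_*u'(p_*)=u(p_*)$. This equation has finitely many roots unless $u$ is linear, in which case $\aper\ge1$.

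\section{The core under a prescribed external condition}
\label{sec:core}

\subsection{Propagation of external regulation}

A variable is {\it known} if it is external, or if its rule has become constant under the substitutions made so far. PER substitutes known variables until none is left. The remaining $n$ genes form the {\it core}. Each of them has a non-constant {\it residual rule} $f_a$, and the fixed points correspond to the solutions of the residual equations. Rules are always regarded as functions of their slots, even if two slots point to the same variable. A {\it canalising pair} is a slot together with a value that makes the rule constant.

The size of the core is classical \cite{Flyvbjerg,CLPWZ,SamuelssonSocolar}. We include a proof because we also need its conditional law.

\begin{proposition}
\label{prop:per}
(i) If $\alpha<\aper$, then $\Pr(n=m)\le e^{-cm}$ for some $c>0$ and all $m$.

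(ii) If $\alpha>\aper$ is regular, then $n/N\to p_*$ in probability. Given the core and the propagated values, the residual rules are independent, with a common law invariant under negation of inputs. Their slots point to uniform core genes, independently of each other and of the rules. The mean number of canalising pairs of a residual rule is $2\kappa_n$, where $\kappa_n\to\kappa$.
\end{proposition}

\begin{proof}
Substitute one known variable at a time. After each step, reveal only which rules have become constant, and their values. Let $Y_m$ count the non-constant rules when $m$ variables remain. PER continues while $Y_m<m$ and stops when $Y_m=m$. Define $Y_m$ for smaller $m$ by substituting zeros.

Given the history, the genes counted by $Y_m$ are independent. Each has its original law, conditioned on being non-constant under the current substitution, since this implies that it was non-constant before. That event has probability $u(m/N)$. Hence $Y_{m-1}$ is a binomial thinning of $Y_m$, and $Y_m\sim{\rm Bin}(M,u(m/N))$.

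In case (i) the mean of $Y_m$ is at most $(\alpha/\aper)m$, and Chernoff's bound applies. In case (ii), $Y_m/N-\alpha u(m/N)\to0$ uniformly in $m$. The function $\alpha u(p)-p$ is negative above $p_*$ and positive just below it, so $n/N\to p_*$. The conditioning does not involve the targets of the unknown slots, and it is invariant under negating them. This gives the stated law. Finally, $pu'(p)$ is the expected number of unknown slots that are pivotal for non-constancy. By the invariance this is half the expected number of canalising pairs, counted for non-constant rules only. Thus $\kappa_n=pu'(p)/u(p)$ at $p=n/N$, which tends to $\kappa$.
\end{proof}

Below $\aper$, PER followed by exhaustive search on the core therefore determines all fixed points w.h.p.\ in time $O(N)$. From here to the end of Sec.~\ref{sec:deduction} we assume that $\alpha>\aper$ is regular, and we work with the conditional law in (ii).

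\subsection{Relay loops}

A {\it relay} is a core gene whose residual rule copies or negates a single slot. A directed cycle of relays along these slots is a {\it relay loop}. It is {\it negative} if it contains an odd number of negations. A negative relay loop excludes all fixed points for a trivial reason, so our lower bounds must set it aside. Doing so leaves a non-vanishing fraction of the networks.

\begin{proposition}
\label{prop:relay}
With probability at least $(1-\kappa)/2-o(1)$ there is no relay loop and at most one fixed point.
\end{proposition}

\begin{proof}
Given that there are $r$ relays, Cayley's formula for rooted forests shows that they form no loop with probability $1-r/n$. A relay has two canalising pairs, so $\mathbb E r\le\kappa_n n$. Now condition on the wiring and on the residual rules up to negation of inputs. This decides whether there is a relay loop, and it makes the law of each output independent of the input values. The expected number of fixed points is then $\sum_x\prod_a\Pr(f_a=x_a)=1$, and Markov's inequality concludes.
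\end{proof}

\subsection{Forcing paths}

Let $\Gamma$ be the multigraph on the core with an arc $i\to a$ for each slot of $f_a$ that points to $i$. Degrees, paths, cycles and trees ignore directions unless we say otherwise. Loops and double arcs count as cycles.

A directed path $v_0\to\dots\to v_\ell$, with $\ell\ge0$, is {\it forcing} if there are bits $b_0,\dots,b_\ell$ such that $b_{j-1}$ on the arc into $v_j$ forces $f_{v_j}=b_j$. For a set $Q$ of core genes, let $e(Q)$ be the number of arcs inside $Q$. Let $\pi(Q)$ be the least number of forcing paths that partition $Q$.

\begin{lemma}
\label{lem:typical}
There is $c_0\in(0,1/4]$ with the following property. For any fixed positive $\eta,\beta,\epsilon,C$, and for small enough $\delta=\delta(\eta)>0$ and $\gamma=\gamma(\beta)>0$, w.h.p.:
\begin{itemize}
\item[(a)] $e(Q)\le(1+\eta)|Q|$ whenever $|Q|\le\delta n$, and $e(Q)\le|Q|$ whenever $|Q|\le\ln\ln N$.
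\item[(b)] Call $Q$ a {\rm knot} if $e(Q)\ge|Q|$ and $\pi(Q)\le c_0|Q|+C$. The union of all knots has at most $\ln\ln N$ genes.
\item[(c)] No $Q$ with $|Q|\ge\beta n$ has both $\pi(Q)\le c_0|Q|$ and $e(Q)\ge|Q|-\gamma n$.
\item[(d)] In any rooted subtree of $\Gamma$, at most $n^\epsilon$ vertices are joined to the root by a path that can be cut into at most $C$ forcing paths.
\item[(e)] If the law is not affine, every sum of at least $\beta n$ distinct affine residual equations involves more than $\gamma n$ variables.
\end{itemize}
\end{lemma}

The proof is in App.~\ref{app:moments}. From now on $\eta\le c_0/22$, $\delta=\delta(\eta)$, and knots refer to $C=2/\eta$. We argue on the event that the conclusions of the lemma hold for the finitely many choices of constants made below.

\subsection{Small subsystems}

We identify a set $H$ of core genes with the system of their equations. Its graph $\Gamma_H$ consists of $H$, the arcs into $H$ and their tails. Each arc carries a bit, namely the value of its tail. Since residual rules are not constant, a bit prescribed at a vertex, or on one of its arcs, can be completed to bits on its other arcs that respect its equation. Working outwards, we get the same {\it extension property} for any tree.

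The boundary of a vertex set $B$ consists of the arcs of $\Gamma_H$ with exactly one end in $B$. We call $B$ {\it free} if every assignment of bits to its boundary is compatible with the equations in $B\cap H$. Any configuration can then be {\it repaired}: we change it inside $B$, keeping all boundary bits, so that these equations hold. The other equations of $H$ are unaffected. Pendant trees and tree components are free.

A {\it segment} is a run of consecutive vertices on a path or cycle, taken with the two arcs that flank it. It is {\it loose} if all four pairs of bits on these arcs are compatible with the equations along it, the side arcs being left unconstrained. A loose segment contains a gene of $H$. By the extension property, it stays loose when it is prolonged. If only pendant trees are attached to it, it forms a free set together with them.

\begin{lemma}
\label{lem:segment}
Every segment contains, for some $r\ge0$, a run of $r$ consecutive disjoint loose segments, and can be cut into at most $4r+3$ forcing paths.
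\end{lemma}

\begin{proof}
Consider first a segment that is not loose. None of its vertices receives both of its path arcs, since such a vertex is loose by itself. So it consists of at most one vertex with both arcs outgoing and at most two directed parts. In a directed part, some bit on the entering arc excludes some bit on the exit arc. That first bit must force every vertex in turn: once a vertex can take both values, the extension property allows both exit bits. Hence three forcing paths suffice.

A general segment can be cut greedily into shortest loose segments and a remainder that is not loose. Each of the former ceases to be loose when its last vertex is removed, so it needs at most four forcing paths.
\end{proof}

We use this as follows. Take a subgraph of $\Gamma_H$ with vertex set $Q$ and $|Q|+t$ arcs. Mark $m$ vertices, including all those of degree other than two and at least one in each component. The unmarked vertices form at most $m+t$ segments, which we call {\it chains}. If Lemma~\ref{lem:segment} yields $r$ loose segments in all the chains together, then
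\begin{equation}
\pi(Q)\le m+3(m+t)+4r=4m+3t+4r .
\label{eq:cover}
\end{equation}
To bound $m$ we use the identity $\sum(\deg-2)=2t$.

\begin{lemma}
\label{lem:small}
Suppose that there is no negative relay loop and that the core gene $v$ lies in no knot. If $\Gamma_H$ has at most $\delta n$ vertices, then $H$ has a solution with any prescribed value of $x_v$.
\end{lemma}

\begin{proof}
Take a minimal counterexample $H$. Then $\Gamma_H$ is connected, and by the extension property it is not a tree.

Suppose first that $H$ has a solution, so that $v\in\Gamma_H$. Repeatedly delete leaves other than $v$. This leaves a set $Q\ni v$ with $|Q|+t$ arcs, where $0\le t\le\eta|Q|$. Mark $v$ and the vertices of degree at least three, so that $m\le2t+2$. A loose segment in a chain would give a free set that avoids $v$ and contains some $a\in H$. We could then solve $H\setminus\{a\}$ with the prescribed $x_v$, and repair. So $r=0$, and Eq.~(\ref{eq:cover}) gives $\pi(Q)\le11t+8$. Thus $Q$ is a knot containing $v$, a contradiction.

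If $H$ has no solution, delete all leaves, and mark any remaining vertex in place of $v$. Again $Q$ is a knot. By Lemma~\ref{lem:typical}(a,b) we have $t=0$, so the remaining graph is a cycle. Each vertex, with its pendant trees, imposes a relation on the bits of its two cycle arcs. By the extension property this relation contains a bijection. If one relation had three or more pairs, the cycle would have a solution. So all are bijections, and no vertex receives both of its cycle arcs. The cycle is therefore a directed cycle of relays, and it must be negative.
\end{proof}

\section{The cost of deduction}
\label{sec:deduction}

Following the {\it in silico} experiments of \cite{CLPWZ}, an {\it experiment} on gene $v$ adds a condition $x_v=b$ to Eqs.~(\ref{eq:fp}). We call it {\it lethal} if no fixed point remains. We consider two ways of certifying this.
\begin{itemize}
\item {\it Resolution.} Write each equation as the clauses that forbid its violating assignments. Write the external values and $x_v=b$ as unit clauses. A refutation derives the empty clause by steps $C\vee x,\ C'\vee\overline x\vdash C\vee C'$. Backtracking solvers with clause learning produce such refutations, with polynomial overhead \cite{BKS}.
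\item {\it Parity trees.} The solver branches on arbitrary parities of the variables. It is given the PER values, the condition $x_v=b$ and all affine residual equations. It may close a branch when these, together with the answers on the branch and at most one further residual equation, have no common solution. This models backtracking with Gaussian elimination, and it includes tree-like resolution over parities \cite{IS}.
\end{itemize}
Each PER step takes boundedly many resolution steps. So below $\aper$, w.h.p.\ every lethal experiment has a refutation of size $O(N)$.

\begin{theorem}
\label{thm:deduction}
Let the law be invariant under negation of inputs, let $\alpha>\aper$ be regular, and fix $\epsilon>0$. There is $c>0$ such that w.h.p.\ either the core contains a negative relay loop, or the following holds for every lethal experiment on all but at most $\ln\ln N$ of the core genes.
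\begin{itemize}
\item[(a)] Every resolution refutation has at least $e^{cN}$ clauses.
\item[(b)] If the law is not affine, every parity tree has at least $2^{N^{1-\epsilon}}$ leaves.
\end{itemize}
\end{theorem}

The theorem is not vacuous. By Proposition~\ref{prop:relay}, with probability bounded away from zero there is no relay loop and every gene has a lethal experiment. A proof that there is no fixed point at all refutes every experiment, so it obeys the same bounds. The hypothesis in (b) is necessary, since for an affine law one leaf suffices.

In the proof we assume that there is no negative relay loop and that $v$ lies in no knot. We also substitute the PER values, which does not enlarge a refutation or a tree.

\subsection{Resolution}

Let $\mu(C)$ be the least size of a set $H$ which, together with $x_v=b$, implies the clause $C$. Put $\theta=\delta n/(2K+2)$. Initial clauses have $\mu\le1$, and $\mu$ is subadditive under resolution. The empty clause has $\mu>2\theta$ by Lemma~\ref{lem:small}. So every refutation contains a clause with $\theta<\mu(C)\le2\theta$. Let $H$ attain this minimum, let $Z$ consist of $v$ and the variables of $C$, and put $w=|Z|$.

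Every free set that meets $H$ also meets $Z$. Otherwise, take a gene $a\in H$ in it and a solution of $H\setminus\{a\}$ that has $x_v=b$ and violates $C$. Repairing this solution gives a contradiction.

Repeatedly delete from $\Gamma_H$ the vertices of degree at most one that lie outside $Z$. The deleted trees are free, so no gene of $H$ is lost. We are left with a set $Q$, where $\theta\le|Q|\le\delta n$, and $|Q|+t$ arcs, where $-w\le t\le\eta|Q|$. Every component of $\Gamma_H$ is free by Lemma~\ref{lem:small}, and so meets $Z$. Mark $Z\cap Q$ and the vertices of degree at least three. Then $m\le2t+3w$ and $r=0$, and Eq.~(\ref{eq:cover}) gives
\begin{equation}
\pi(Q)\le11t+12w\le\tfrac12c_0|Q|+12w,\qquad e(Q)\ge|Q|-w .
\end{equation}
Lemma~\ref{lem:typical}(c), with $\beta=\theta/n$, now forces $w\ge\min(\gamma n,c_0\theta/24)$.

Ben-Sasson and Wigderson \cite{BW} proved the following for formulas with $n$ variables and clauses of length at most $k$. If every refutation contains a clause of length at least $w\geq k$, then every refutation has $\exp\Omega((w-k)^2/n)$ clauses. This proves part (a).

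\subsection{Backtracking with Gaussian elimination}

The last argument fails for parities, because a single parity can involve every free set. A repair will then violate it. We shall undo this damage by making further local changes elsewhere. The difficulty is that the available changes depend on the configuration being repaired. We handle it by using nested regions.

Fix an integer $J\ge1$. A {\it cell} is a sequence $B^0\subseteq\dots\subseteq B^J$ of vertex sets of $\Gamma_H$, of one of two kinds. In the first kind, all the sets equal one tree component. In the second, $B^J$ consists of $2J+1$ consecutive loose segments with their pendant trees. It induces a tree whose only boundary arcs are the two flanking ones, and $B^j$ is the part formed by the middle $2j+1$ segments and their trees. In both cases $B^0$ is free and meets $H$.

\begin{lemma}
\label{lem:cells}
Let $\eta=c_0/[100(2J+1)]$, and fix $\beta,\epsilon\in(0,1)$. There is $c>0$ such that w.h.p.\ every $\Gamma_H$ with between $\beta n$ and $\delta n$ vertices contains at least $cn^{1-\epsilon}$ disjoint cells.
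\end{lemma}

The proof is in App.~\ref{app:cells}. Let $D(B)$ be the space of vectors over $\mathbb F_2$ that are supported in $B$, change no boundary bit, and solve the homogeneous versions of the affine equations of $H$. Given a solution $y$ of $H$, a {\it move} in $B$ is a vector $d\in D(B)$ such that $y+d$ also solves $H$. Moves in disjoint sets can be applied simultaneously.

\begin{lemma}
\label{lem:moves}
For every solution $y$, every cell and $1\le j\le J$, the span of the moves in $B^j$ contains $D(B^{j-1})$.
\end{lemma}

\begin{proof}
Let $X$ and $X'$ be sets of binary vectors, each with a distinguished coordinate that takes both values. Glue them by taking all pairs that agree in this coordinate. Then the affine hull of the glued set is the gluing of the two affine hulls. Indeed, suppose a linear form $\ell+\ell'$ is constant on the glued set. Then $\ell$ on $X$ and $\ell'$ on $X'$ depend only on the shared bit. They are affine functions of that bit, and remain so on the hulls.

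Apply this repeatedly along a tree whose nodes are the vertices of $B^{j-1}$ and the two layers of $B^j\setminus B^{j-1}$, if present. Freeze the outer bit of each layer at its value in $y$. Since the layers are loose, every node allows both bits on each arc of this tree, and gluing preserves this property. So a configuration lies in the hull of the solutions in $B^j$ as soon as it lies in the hull at every node.

The graph of a non-affine rule satisfies no affine relation. Hence the hull at a vertex imposes its equation if that equation is affine, and imposes nothing otherwise. For $d\in D(B^{j-1})$, the configuration $y+d$ satisfies the affine equations and agrees with $y$ on the layers and their flanking arcs. It therefore lies in the hull.
\end{proof}

The span of the moves is not yet enough, because we may use only one move in each cell. The next lemma, proved in App.~\ref{app:linear}, closes this gap. It matters that the index $i_0$ is chosen before the sets $X_i^j$.

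\begin{lemma}
\label{lem:linear}
Let $g=\lfloor w^{1/J}\rfloor+1$. Consider more than $gJw$ sequences of subspaces $U_i^0\subseteq\dots\subseteq U_i^J$ of $\mathbb F_2^w$. There is an index $i_0$ with the following property. Let $X_i^j\subseteq U_i^j$, $1\le j\le J$, be any sets whose spans contain $U_i^{j-1}$. Then every vector of $U_{i_0}^0$ is a sum of elements of these sets, using at most one element for each index $i$.
\end{lemma}

Fix a small $\epsilon$ and $J\ge1/\epsilon$, take $\eta$ as in Lemma~\ref{lem:cells}, and put $w=\lfloor n^{1-3\epsilon}\rfloor$. Then $gJw=o(n^{1-\epsilon})$. Let $L$ be the set of core genes with an affine residual rule. For an affine space $A$ of configurations, let $\mu(A)$ now denote the least size of a set $T$ of non-affine core genes such that no point of $A$ solves $L\cup T$. If there is no such set, $\mu(A)=\infty$.

\begin{lemma}
\label{lem:gap}
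If the law is not affine, there is $\theta=\Omega(n)$ such that $\mu(\{x_v=b\})>2\theta$, and no $A$ of codimension at most $w$ has $\theta<\mu(A)\le2\theta$.
\end{lemma}

\begin{proof}
Put $\beta=\delta/(3K+3)$, take $\gamma\le\beta$ from Lemma~\ref{lem:typical}(e), and set $\theta=\gamma n/(2K+4)$.

{\it Step 1: few affine equations matter.} Let $|T|\le2\theta$, and let $Y$ consist of $v$ and the variables in the equations of $T$. Then $|Y|\le\gamma n$. The subsets of $L$ whose sum involves only $Y$ form a vector space, and each of them has fewer than $\beta n$ elements. A uniform member contains on average half of their union $S$, so $|S|\le2\beta n$. By linear duality, the solution sets of $S$ and of $L$ have the same projection onto $Y$. The graph $\Gamma_{T\cup S}$ has at most $\delta n$ vertices, so Lemma~\ref{lem:small} gives the first claim.

{\it Step 2: a minimal system.} Suppose that $A$ contradicts the second claim, and let $T$ attain $\mu(A)$. The solutions of $L$ in $A$ have codimension at most $w$ among all solutions of $L$, and the same holds after projection onto $Y$. Hence there is a system $W$ of $w$ affine equations such that
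\begin{equation}
T\cup S\cup W\text{ has no solution, but has one when any gene of $T$ is dropped.}
\label{eq:critical}
\end{equation}
Shrink $S$ as far as possible subject to (\ref{eq:critical}), allowing $W$ to be replaced by any $w$ affine equations. Put $H=T\cup S$.

Every free set $B$ that meets $H$ now meets $T$. Otherwise its equations are all affine. The repair in $B$ can then be chosen to be an affine map $\Pi$ that fixes their solutions. Dropping these equations and replacing $W$ by $W\circ\Pi$ preserves (\ref{eq:critical}), against the minimality of $S$.

{\it Step 3: repair and compensation.} By Lemma~\ref{lem:cells}, $\Gamma_H$ contains more than $gJw$ disjoint cells $B_i$. Let $\overline W$ be the linear part of $W$. Apply Lemma~\ref{lem:linear} to $U_i^j=\overline W D(B_i^j)$ to obtain $i_0$. Choose $a\in T\cap B_{i_0}^0$, and let $x$ solve everything in (\ref{eq:critical}) except $a$. Repairing it gives a solution $y=x+d$ of $H$, with $d\in D(B_{i_0}^0)$.

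Let $X_i^j$ be the image under $\overline W$ of the moves of $y$ in $B_i^j$. By Lemmas~\ref{lem:moves} and \ref{lem:linear}, there are moves in distinct cells whose images add up to $\overline Wd$. Applying them to $y$ gives a solution of both $H$ and $W$, which contradicts (\ref{eq:critical}).
\end{proof}

We finish with a prover--delayer argument \cite{PI,IS}. Call $A$ {\it dead} if $\mu(A)\le\theta$, and {\it live} otherwise. By Lemma~\ref{lem:gap}, a space of codimension at most $w$ that is covered by two dead spaces is dead. Say that a live $A$ of codimension less than $w$ {\it implies} an affine equation if the part of $A$ violating it is dead. The implied equations are closed under addition and do not include $0=1$, so they have a common solution. They include $L$ and the equations defining $A$, and they remain implied when $A$ shrinks.

Suppose that a parity tree has at most $2^{w-K-3}$ leaves. Walk down from its root, starting with $A=\{x_v=b\}$. If $A$ implies an answer to the current query, follow that answer. Otherwise both halves of $A$ are live. In that case go to the child with fewer leaves, and replace $A$ by the corresponding half. We reach a leaf after at most $w-K-3$ halvings.

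At this leaf the answers, $L$ and $x_v=b$ contradict one equation $a$. Halve $A$ at most $K+1$ more times, keeping it live, so that the variables of $a$ become constant. Their values satisfy $a$, since otherwise $\mu(A)\le1$. A common solution of the implied equations now satisfies the answers, $L$, $x_v=b$ and $a$. This is a contradiction. As $\epsilon$ was arbitrary, part (b) of Theorem~\ref{thm:deduction} follows.

\section{The cost of search}
\label{sec:search}

An algorithm may find the right values without certifying them. Call a configuration an {\it $\epsilon$-fixed point} if it has the prescribed external values and violates at most $\epsilon N$ equations. By an algorithm we mean any map from the network and a random seed to a configuration. Its {\it response} $\chi$ is the expected Hamming distance between its outputs, with the same seed, before and after the slots and rule of one uniformly chosen gene are redrawn. This is a form of average sensitivity \cite{VY}. Any bounded number of rounds of local message passing has bounded response.

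\begin{theorem}
\label{thm:search}
Let the law be invariant under negation of inputs.
\begin{itemize}
\item[(a)] Let $\alpha<\ach$ and $\epsilon>0$. From any start chosen independently of the network, a bounded number of parallel updates gives w.h.p.\ an $\epsilon$-fixed point that lies within distance $\epsilon N$ of every fixed point. This algorithm has $\chi=O(1)$.
\item[(b)] Let $\alpha>\ach$. There is $\epsilon>0$ such that, for every fixed $q>0$ and all large $N$, any algorithm that finds an $\epsilon$-fixed point with probability at least $q$ has $\chi\ge c(q)N$, where $c(q)>0$.
\end{itemize}
\end{theorem}

Part (b) is not a bound on running time. For affine laws, Gaussian elimination is fast, and it escapes through its extensive response.

\subsection{Pairs of approximate fixed points}

Let $G'$ arise from the network $G$ by redrawing each gene independently with probability $\tau$. Let $\sigma$ be the probability that two independent rules give different outputs, and put
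\begin{equation}
\psi_\tau(d)=\alpha\,[(1-\tau)\phi(d)+\tau\sigma].
\end{equation}
We write $\ent$ for the binary entropy in natural units.

\begin{lemma}
\label{lem:pairs}
Suppose that $|\psi_\tau(d)-d|\ge\zeta$, $4\epsilon\le\zeta$ and $8\ent(\epsilon)\le\zeta^2$. The probability that $G$ and $G'$ have $\epsilon$-fixed points at distance $dN$ is at most $2e^{-\zeta^2N/4}$.
\end{lemma}

\begin{proof}
For $x$ and $y$ at distance $dN$, the pairs $(F_a(x),F'_a(y))$ are independent. By the invariance, their law depends only on $d$ and $\tau$. Let $(\xi,\xi')$ be a family with this law. Then $|\xi+\xi'|$ is binomial with mean $N\psi_\tau(d)$.

Fix the patterns $z,z'$ of violated equations, for which there are at most $e^{2\ent(\epsilon)N}$ choices. As $(x,y)$ varies, the events that $\xi=x+z$ and $\xi'=y+z'$ on all genes are disjoint. Each of them puts $|\xi+\xi'|$ within $2\epsilon N$ of $dN$. By Hoeffding's inequality their total probability is at most $2e^{-\zeta^2N/2}$.
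\end{proof}

\subsection{The ordered phase}

Let $d_t$ be the expected fraction of variables that change between times $t$ and $t+1$. These are exactly the genes whose equations are violated at time $t$. For fixed $t$, the ancestors of a given gene up to depth $t+1$ form w.h.p.\ a tree. Its rule is then independent of its inputs, and changing these one at a time gives $d_t\le\alpha\lambda d_{t-1}+o(1)$. The ancestries of two given genes are w.h.p.\ disjoint, so the fraction is concentrated. Hence it is w.h.p.\ at most $(\alpha\lambda)^t+o(1)$.

For $d\ge\epsilon$ we have $d-\psi_0(d)\ge(1-\alpha\lambda)\epsilon$. Once $t$ is large, Lemma~\ref{lem:pairs} with $\tau=0$ and a smaller tolerance therefore excludes fixed points at distance $\epsilon N$ or more from the output. Redrawing a gene affects only its descendants within $t$ steps, so $\chi\le\sum_{s\le t}K^s$. This proves part (a).

\subsection{The chaotic phase}

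Here $\alpha\phi'(0)>1$ and $\sigma>0$. Choose $d_0>0$ so small that $2d_0<\alpha\sigma/2$ and that $d<\alpha\phi(d)\le\alpha\sigma$ on $(0,2d_0]$. Then there is $\zeta>0$ such that $\psi_\tau(d)-d\ge\zeta$ in two regions:
\begin{equation}
d_0\le d\le2d_0\ \text{ for any }\tau,\qquad\text{and}\qquad d\le2d_0\ \text{ for }\tau\ge\tfrac12 .
\label{eq:forbidden}
\end{equation}
Take $\epsilon$ as in Lemma~\ref{lem:pairs}. Generate networks $G_0,\dots,G_k$ by redrawing each gene with probability $C/N$ at every step. Here $C$ is a large constant and $k=2\lceil N/2C\rceil$, so that $\tau\ge1/2$ between $G_0$ and $G_k$. Run the algorithm on all of them with the same seed. Call a step {\it good} if the algorithm succeeds at both ends and the two outputs are within distance $d_0N$.

If all steps are good, the distance from the first output either enters $[d_0N,2d_0N]$ or ends below $d_0N$. By Eq.~(\ref{eq:forbidden}) and Lemma~\ref{lem:pairs},
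\begin{equation}
\Pr(\text{all steps are good})\le2k(N+1)e^{-\zeta^2N/4}.
\label{eq:upper}
\end{equation}

Now suppose that $\chi\le q^2d_0N/2C$. The redrawing kernel is positive semidefinite, so both ends of a step succeed with probability at least $q^2$. The expected distance between the outputs is at most $C\chi$. Hence a step is good with probability at least $q^2/2$. We pass to $k$ steps by a correlation inequality of the kind used in \cite{HS}. For a fixed seed, the kernel restricted to good steps is a self-adjoint operator $P$. Since $k$ is even, the spectral theorem and Jensen's inequality give $\langle1,P^k1\rangle\ge\langle1,P1\rangle^k$. Averaging over the seed, all steps are good with probability at least $(q^2/2)^k$. For large $C$ this contradicts Eq.~(\ref{eq:upper}), and part (b) is proved.

\section{$K=2$ and beyond}
\label{sec:examples}

\subsection{$K=2$}

In the main model of \cite{CLPWZ}, a rule is of XOR type with probability $x_\oplus$ and of AND-OR type otherwise. Then $u(p)=p+x_\oplus p(1-p)$, so that
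\begin{equation}
\aper=\ach=\frac1{1+x_\oplus},\qquad\kappa=2-\alpha(1+x_\oplus).
\end{equation}
Every density above this line is regular. Both theorems apply there, and the bound on parity trees holds for every $x_\oplus<1$. An arbitrarily small fixed proportion of canalising rules thus defeats backtracking with Gaussian elimination.

The hard region includes parameters at which leaf removal followed by PER leaves no extensive core, and which are classified as easy in \cite{CLPWZ}. The two findings are compatible. Removing a rule through its input leaves amounts to choosing external variables, and this is not allowed once they are prescribed.

\subsection{$K=3$}

Let $a_j$ be the probability that the rule is not constant on a random $j$-dimensional face of the cube. Then
\begin{equation}
u(p)/p=3a_1(1-p)^2+3a_2p(1-p)+a_3p^2 .
\end{equation}
A non-constant function on a square changes along at least two of its four edges, so $a_2\le2a_1$. This quadratic therefore has non-positive slope at $p=0$, and it attains its maximum on $[0,1]$ at an endpoint. Hence $u(p)\le\max(\lambda,1)\,p$. For $K\le3$, no density $\alpha\le1$ lies strictly between the two thresholds.

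\subsection{$K=4$}

Let the rule test whether its four inputs, after independent random negations, are all equal. It is non-constant with probability $1/4$, $1/2$, $1$ and $1$ when one, two, three and four slots are unknown. This gives
\begin{equation}
u(p)=p+p^3(1-p),\qquad\aper=\frac{27}{31},\qquad\ach=1 .
\end{equation}
For $27/31<\alpha<1$ we have $p_*>2/3$. There $u(p)/p$ has negative derivative, so all these densities are regular. Theorems~\ref{thm:deduction} and \ref{thm:search}(a) hold simultaneously. A bounded number of updates predicts all but an arbitrarily small fraction of the values in every fixed point. Yet, if there is no negative relay loop, more than two thirds of the variables have no subexponential resolution proof of their value.

\section{Conclusion and outlook}
\label{sec:conclusion}

For a prescribed external condition and a law invariant under negation of inputs, the single polynomial $u$ separates three regimes.
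\begin{itemize}
\item For $\alpha<\aper$, propagation and a small search determine all fixed points.
\item For $\aper<\alpha<\ach$, the dynamics locates the fixed points up to a small fraction of the genes. With the exceptions listed in Theorem~\ref{thm:deduction}, certifying the value of a core gene is hard for resolution and, for non-affine laws, for parity trees. This regime needs $K\ge4$.
\item For $\alpha>\ach$, the same lower bounds hold, and algorithms of subextensive response cannot even find accurate approximate fixed points.
\end{itemize}

Several questions remain open. We expect the bound on parity trees to be truly exponential, but Lemmas~\ref{lem:cells} and \ref{lem:linear} each lose a small power of $N$. We have no bound for Gr\"obner-basis methods, or for solvers that combine parity reasoning with learning. In view of \cite{Pang}, a degree bound for polynomial calculus over $\mathbb F_2$ would be the natural route to both. Finally, one may let the algorithm choose the external variables. It would be interesting to locate the threshold for search in that setting, and to compare it with the clustering transition of \cite{CLPWZ}.

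\appendix

\section{First-moment estimates on the core}
\label{app:moments}

We prove Lemma~\ref{lem:typical}. Fix $\rho\in(\kappa,1)$, so that w.h.p.\ $\kappa_n\le\rho$. Consider sets of $h$ genes that are partitioned into $s$ forcing paths and span at least $k$ further arcs. Their expected number is at most
\begin{equation}
{\cal N}(h,s,k)=\binom hs\frac{(2n)^s}{s!}\,\rho^{h-s}\binom{Kh}{k}\Big(\frac hn\Big)^k .
\end{equation}
To see this, choose the lengths of the paths, their genes and their initial bits, and divide by the $s!$ orderings. For each non-initial gene, the expected number of slots that point to its predecessor, and at which the predecessor's bit is canalising, is $\kappa_n/n$. Each further slot points into the set independently with probability $h/n$.

(a) Take $s=h$. Then ${\cal N}(h,h,k)\le(2^{K+1}e)^h(h/n)^{k-h}$. A violation of the first claim has $k-h\ge\max(1,\eta h)$. If $2^{K+1}e\,\delta^\eta\le1/2$, the sum over $h\le\delta n$ tends to zero by dominated convergence. For $k=h+1$, the sum over $h\le\ln\ln N$ also tends to zero.

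(b) With $A=e(2K/\rho)^{1/3}$ we have ${\cal N}(h,s,s)\le\rho^h(Ah/s)^{3s}$. Choose $c_0$ so small that this is at most $\rho^{h/2}$ for $s\le2c_0h$. This covers all knots with $h\ge C/c_0$, and the finitely many other terms are bounded. The expected total size of all knots is thus $O(1)$, and Markov's inequality applies.

(c) Take $k=\max(0,s-\lfloor\gamma n\rfloor)$. For $s\le c_0h$ and $h\ge\beta n$,
\begin{equation}
{\cal N}(h,s,k)\le{\cal N}(h,s,s)\,(n/h)^{\gamma n}\le\rho^{\beta n/2}\beta^{-\gamma n}.
\end{equation}
This is exponentially small if $\gamma$ is small.

(d) Fix an integer $j\ge2/\epsilon$. For any $j$ vertices of the kind described, the union of their paths to the root is a connected set with $\pi\le jC$. The expected number of $j$-tuples contained in such sets is at most
\begin{equation}
\sum_h h^j\sum_{s\le jC}{\cal N}(h,s,s-1)=O(n).
\end{equation}
So w.h.p.\ there are at most $n^2$ such tuples, and hence at most $n^{2/j}$ such vertices in any rooted subtree.

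(e) A gene keeps all its slots with probability bounded away from zero. So w.h.p.\ the set $L$ of affine core genes has $|L|\le(1-c)n$ for some $c>0$. Condition on the residual rules. The linear part of the sum of the equations in $S\subseteq L$ is $1_S+z_S$, where $z_S$ collects the inputs. The law of $z_S$ is invariant under permutations of the core. In computing $\Pr(|1_S+z_S|\le\gamma n)$ we may therefore replace $1_S$ by an independent uniform vector of weight $s=|S|$. This bounds the probability by $e^{\ent(\gamma)n}/\binom ns$. Since $\binom{|L|}s\le(1-c)^s\binom ns$, the sum over all $S$ with $s\ge\beta n$ tends to zero for small $\gamma$. \qed

\section{The number of cells}
\label{app:cells}

We prove Lemma~\ref{lem:cells}. Let $Q$ be the 2-core of $\Gamma_H$, obtained by repeatedly deleting vertices of degree at most one, and put $h=|Q|$.

{\it Case $h\ge n^{1-\epsilon}$.} The 2-core has $h+t$ arcs, with $0\le t\le\eta h$. Cycles of length at most $2/\eta$ are knots, so at most $\eta h/2+\ln\ln N\le\eta h$ of its components are cycles. Mark one vertex in each of these, and all vertices of degree at least three. Then $m\le3\eta h$, and there are at most $4\eta h$ chains. The set $Q$ is too large to be a knot, so Eq.~(\ref{eq:cover}) gives $c_0h\le15\eta h+4r$. Hence $r\ge c_0h/5$. Group the loose segments of each chain into runs of $2J+1$, and add their pendant trees. This yields at least $r/(2J+1)-4\eta h\ge16\eta h$ disjoint cells.

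{\it Case $h<n^{1-\epsilon}$.} The rest of $\Gamma_H$ is a forest, and each of its trees is joined to $Q$ by at most one arc. Root each tree at that arc, or arbitrarily if there is none. Repeatedly select a lowest vertex whose remaining subtree has more than $n^\epsilon$ vertices, and discard that subtree. Let $I$ consist of the selected vertices, their pairwise lowest common ancestors, and $Q$. Then $|I|\le3n^{1-\epsilon}$. Call the components of $\Gamma_H-I$ {\it pieces}. Each piece is a tree with at most $n^\epsilon$ vertices and at most two boundary arcs, one leading up and one leading down.

Put $R=4J+3$. Call a vertex of a piece {\it shallow} if one of its paths to $I$, through a boundary arc of the piece, contains fewer than $R$ disjoint loose segments. By Lemma~\ref{lem:segment}, such a path can be cut into at most $4R+1$ forcing paths. The paths ending at a given vertex of $I$ form a tree, since every cycle lies in $Q$. By Lemma~\ref{lem:typical}(d) there are at most $|I|\,n^{\epsilon/2}=o(n)$ shallow vertices. So at least $\beta n^{1-\epsilon}/2$ pieces contain a vertex $z$ that is not shallow.

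Each such piece contains a cell. With no boundary arc, the piece is a cell itself. With one, we use the path from $z$ to that arc. With two, call the path between them the spine. The path from $z$ to either arc has $R$ disjoint loose segments, and at most one of them contains the vertex where it joins the spine. So $2J+1$ of them lie on the spine, or $2J+1$ lie off it. Prolong these segments until they are consecutive. The part of the piece between their two flanking arcs is a cell. \qed

\section{One move in each cell}
\label{app:linear}

We prove Lemma~\ref{lem:linear}. We use Rado's theorem \cite{Rado}: finitely many sets of vectors have linearly independent representatives if any $k$ of them span at least $k$ dimensions. A condition of this type also underlies the closure method of \cite{EGI}. We need the following consequence.

{\it Given finitely many sets in a space of dimension $k$, one can pick one vector from each of some of them, so that the span of the picked vectors contains all the sets used and all but at most $k$ of the others.}

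Indeed, work modulo the span picked so far, and suppose that more than $k$ sets are non-zero. Among these, take a minimal subfamily whose span has dimension smaller than its size. It has at least two members. Drop one of them. The others have independent representatives by Rado's theorem, and these representatives span the whole subfamily. Pick them and repeat.

{\it Choice of $i_0$.} Write $U^j=\sum_iU_i^j$. Suppose that for some $j<J$, a subspace of codimension $k\ge1$ in $U^j$ contains all but fewer than $gk$ of the $U_i^j$. Then delete the exceptional indices, which lowers $\dim U^j$ by at least $k$. Repeating this deletes at most $gJw$ indices in total, so some remain. For the remaining family and every $j<J$,
\begin{equation}
\text{a subspace of codimension $k$ in $U^j$ fails to contain at least $gk$ of the $U_i^j$.}
\label{eq:robust}
\end{equation}
Let $i_0$ be any remaining index, and use only remaining indices below.

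{\it Descent through the layers.} Given the sets $X_i^j$, we construct subspaces $0=R_J\subseteq R_{J-1}\subseteq\dots\subseteq R_0$. Each $R_j$ is spanned by vectors picked from distinct indices, and it contains $U_i^j$ for every index used so far. Put $k_j=\dim\,(U^j+R_j)/R_j$.

To pass from $R_j$ to $R_{j-1}$, apply the consequence above in this quotient, to the sets $X_i^j$ with unused indices. Add the picked vectors to $R_j$. Since the span of $X_i^j$ contains $U_i^{j-1}$, the new space $R_{j-1}$ contains $U_i^{j-1}$ for every used index and for all but at most $k_j$ of the others. The subspace $R_{j-1}\cap U^{j-1}$ has codimension $k_{j-1}$ in $U^{j-1}$, so (\ref{eq:robust}) gives $gk_{j-1}\le k_j$.

Therefore $k_0\le w/g^J<1$, and $U_{i_0}^0\subseteq R_0$. Over $\mathbb F_2$, every vector of $R_0$ is the sum of a subset of the picked vectors. \qed

\begin{thebibliography}{99}

\bibitem{Albert} R. Albert and H. G. Othmer, J. Theor. Biol. {\bf 223}, 1 (2003).
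\bibitem{Akutsu} T. Akutsu, S. Kuhara, O. Maruyama and S. Miyano, Genome Informatics {\bf 9}, 151 (1998).
\bibitem{Kauffman} S. A. Kauffman, J. Theor. Biol. {\bf 22}, 437 (1969).
\bibitem{DerridaPomeau} B. Derrida and Y. Pomeau, Europhys. Lett. {\bf 1}, 45 (1986).
\bibitem{CLPWZ} L. Correale, M. Leone, A. Pagnani, M. Weigt and R. Zecchina, {\it Computational core and fixed-point organisation in Boolean networks}, arXiv:cond-mat/0512089.
\bibitem{letter} L. Correale, M. Leone, A. Pagnani, M. Weigt and R. Zecchina, {\it Core percolation and onset of complexity in Boolean networks}, arXiv:cond-mat/0412443.
\bibitem{Flyvbjerg} H. Flyvbjerg, J. Phys. A {\bf 21}, L955 (1988).
\bibitem{Mahmoudi} H. Mahmoudi, A. Pagnani, M. Weigt and R. Zecchina, {\it Propagation of external regulation and asynchronous dynamics in random Boolean networks}, arXiv:0704.3406.
\bibitem{MoellerDrossel} M. M\"oller and B. Drossel, {\it Formation of the frozen core in critical Boolean networks}, arXiv:1301.6937.
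\bibitem{Marcus} S. Marcus, A. M. Turner, G. Bunin and B. Derrida, {\it Fixed points of Boolean networks with sparse connections}, arXiv:2603.01008.
\bibitem{CS} V. Chv\'atal and E. Szemer\'edi, J. ACM {\bf 35}, 759 (1988).
\bibitem{BW} E. Ben-Sasson and A. Wigderson, J. ACM {\bf 48}, 149 (2001).
\bibitem{ABM} D. Achlioptas, P. Beame and M. Molloy, J. Comput. Syst. Sci. {\bf 68}, 238 (2004).
\bibitem{MS} M. Molloy and M. R. Salavatipour, SIAM J. Comput. {\bf 37}, 895 (2007).
\bibitem{ChanMolloy} S. O. Chan and M. Molloy, SIAM J. Comput. {\bf 42}, 27 (2013).
\bibitem{IS} D. Itsykson and D. Sokolov, Ann. Pure Appl. Logic {\bf 171}, 102722 (2020).
\bibitem{PT} F. Part and I. Tzameret, {\it Resolution with counting: dag-like lower bounds and different moduli}, arXiv:1806.09383.
\bibitem{Braun} K. Braun, {\it An exponential lower bound for the bit pigeonhole principle in resolution over parities}, arXiv:2609.23015.
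\bibitem{Pang} S. Pang, {\it A degree--size relation for resolution over polynomials}, arXiv:2610.00837.
\bibitem{GS} D. Gamarnik and M. Sudan, Ann. Probab. {\bf 45}, 2353 (2017).
\bibitem{HS} B. Huang and M. Sellke, {\it Strong low degree hardness for stable local optima in spin glasses}, arXiv:2501.06427.
\bibitem{SamuelssonSocolar} B. Samuelsson and J. E. S. Socolar, Phys. Rev. E {\bf 74}, 036113 (2006).
\bibitem{BKS} P. Beame, H. Kautz and A. Sabharwal, J. Artif. Intell. Res. {\bf 22}, 319 (2004).
\bibitem{PI} P. Pudl\'ak and R. Impagliazzo, {\it A lower bound for DLL algorithms for $k$-SAT}, Proc. SODA (2000).
\bibitem{VY} N. Varma and Y. Yoshida, {\it Average sensitivity of graph algorithms}, Proc. SODA (2021).
\bibitem{Rado} R. Rado, Quart. J. Math. {\bf 13}, 83 (1942).
\bibitem{EGI} K. Efremenko, M. Garl\'ik and D. Itsykson, {\it Lower bounds for regular resolution over parities}, Proc. STOC (2024).

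\end{thebibliography}

\end{document}
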